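# The Depth of Iterative Gaussianisation: An Exponential Lower Bound for Every Choice of Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussianisation builds a normalising flow by alternating rotations with coordinatewise maps to Gaussian marginals. It was proposed as a remedy for the curse of dimensionality. The known lower bounds on its depth are linear in the dimension $d$ and do not apply to optimal rotations. We show that no choice of rotations avoids exponential depth, even with exact marginals and unlimited look-ahead. We first prove a *no-amplification theorem*: on a regular input, $n$ one-dimensional steps remove at most $192n$ times the Kullback–Leibler loss that the best first step removes, for $n$ up to an inverse power of that first gain. We then construct inputs whose projections are all exponentially close to Gaussian. Reaching loss $\varepsilon$ takes $(c/(d^2\varepsilon))^{d/24}$ layers on a log-concave input of condition number two, and a loss proportional to $d$ can survive $d^{\Omega(d)}$ layers. For small Wasserstein error $\varepsilon$, the worst-case depth is $\varepsilon^{-\Theta(d)}$ for optimal and random rotations alike. Appendix A contains the complete proofs.

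## 1 Introduction

Projection pursuit and normalising flows approach density estimation from different sides. Projection pursuit (Huber, 1985; Friedman, 1987) finds a direction in which the data are not Gaussian and removes the structure there. A normalising flow composes invertible layers until the data become standard Gaussian. Iterative Gaussianisation (Chen and Gopinath, 2000; Laparra et al., 2011) belongs to both traditions: each layer rotates the data and makes every coordinate standard normal.

Its loss is the Kullback–Leibler (KL) divergence to the standard Gaussian, and a layer removes the part visible in the chosen marginals. Progress therefore depends on the rotations. Chen and Gopinath chose their coordinates by independent component analysis (ICA) and argued that the method alleviates the curse of dimensionality. Draxler et al. (2023) proved that random rotations need $\Omega(d)$ layers on Gaussian inputs, and observed linear growth on other data. One well-chosen rotation solves a Gaussian input, however, and the obstruction they identify for rotations learned layer by layer is overfitting. A basic question remains: *with exact marginals and the best possible rotations, does Gaussianisation reach a small loss in polynomially many layers?*

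**The problem: small gains could compound.** Hiding structure in an unknown direction is useless against an algorithm that may select that direction. One can make every projection of the input look Gaussian, but this controls only the first layer. Later layers see a nonlinearly deformed input and fit arbitrary monotone functions to it at infinite precision. If each layer could double the visible signal, an exponentially small signal would reach order one in $O(d)$ layers. A lower bound must exclude such growth over an exponentially long run.

**Contributions.** We answer the question in the negative.

*(1) A no-amplification theorem (§§4.1–4.2).* Over a long horizon, the loss removed grows at most linearly in the number of steps, at a rate set by the projections of the original input (Theorem 1). The directions are arbitrary. Whitening, damped updates and non-orthogonal ICA are covered.

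*(2) Exponential depth (§§4.3–4.4).* One family of inputs gives exponential lower bounds for well-conditioned log-concave laws, for Wasserstein error, and for a constant loss per dimension (Theorem 2). The Wasserstein bound is tight up to the constant in the exponent.

**What the bounds give.** In the worst case, optimising rotations improves Wasserstein depth only polynomially. The known linear gap between Gaussianisation and coupling layers becomes exponential. Entropy estimates based on Gaussianisation can be wrong by $\Omega(d)$ nats even with infinite data.

**A caveat.** The results concern flows built layer by layer. They do not cover end-to-end training, where early layers may raise the loss to help later ones.

**Organisation.** Sections 2 and 3 give prior work and background. Section 4 states the results with proof sketches, and Section 5 lists what remains open. Appendix A gives the proofs.

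## 2 Related Work

**Gaussianisation and the choice of rotations.** Friedman (1987) introduced the removal of structure by Gaussianising a projection. Later methods use ICA (Chen and Gopinath, 2000), principal components or random frames (Laparra et al., 2011), or directions of large sliced Wasserstein distance (Dai and Seljak, 2021). Pitié et al. (2007) allow non-Gaussian targets, and Meng et al. (2020) train all layers jointly. Laparra et al. note that principal components can stall on particular inputs. Each of our inputs is hard for all rotation rules at once.

**Convergence and depth.** Weak convergence arguments go back to Huber (1985) and Chen and Gopinath (2000). Bonnotte (2013) and Cozzi and Santambrogio (2025) use entropy dissipation for sliced transport to a Gaussian. Thurin et al. (2026) obtain rates for damped updates when the input is also Gaussian. The closest work is Draxler et al. (2023), whose linear bounds cover random rotations and rotation families with $O(d)$ parameters. We know of no published superlinear bound for unrestricted rotations. Our upper bound is a routine combination of entropy dissipation with a sliced-to-full comparison in the spirit of Bonnotte (2013) and Carlier et al. (2025). It is included to calibrate the lower bound.

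**Approximation by ridge functions.** Oscillating radial functions are hard to approximate by sums of ridge functions (Eldan and Shamir, 2016), and our inputs use the same phenomenon. For projection pursuit regression, Jones (1987) bounds an inner product by the largest ridge correlation times the total length of the steps. Our induction has that shape. The new difficulty is that Gaussianisation composes its steps, so the correlations themselves must be controlled along a nonlinear flow.

## 3 Background

**Notation.** Let $\gamma=\mathcal N(0,I_d)$, $Z\sim\gamma$ and $\gamma_1=\mathcal N(0,1)$, with density $\varphi$ and distribution function $\Phi$. The *loss* of a law $\nu$ is $\mathcal L(\nu)=\mathrm{KL}(\nu\|\gamma)$. Inputs have finite loss and full support. For a unit vector $a$, $\nu_a$ is the law of $a\cdot X$ when $X\sim\nu$. For a function $F$ and a subspace $E$, put
$$F_E(x)=\mathbb E\,F(P_Ex+P_{E^\perp}Z).$$
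When $E$ is spanned by $a$ we write $F_a$ and regard it as a function of $a\cdot x$. Matrix norms are operator norms, and $c,C$ are positive absolute constants.

A *ridge map* is $T(x)=x+(t(a\cdot x)-a\cdot x)\,a$, where $t$ is an increasing, locally absolutely continuous bijection of $\mathbb R$.

**Fact 1 (loss decomposition).** A ridge map only relabels the conditional laws given $a\cdot x$. The chain rule therefore gives (Huber, 1985)
$$\mathcal L(\nu)-\mathcal L(T_\#\nu)=\mathrm{KL}(\nu_a\|\gamma_1)-\mathrm{KL}(t_\#\nu_a\|\gamma_1).$$

**Fact 2 (Hellinger distance).** The metric $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ is invariant under measurable bijections. It satisfies $H^2\le\mathrm{KL}$ and $\mathrm{TV}=\frac12\|P-Q\|_1\le H$. For every event $B$, $|\sqrt{P(B)}-\sqrt{Q(B)}|\le H$.

**Fact 3 (two entropy inequalities).** For bounded $u$, $\mathrm{KL}(P\|Q)\ge\int u\,dP-\log\int e^u\,dQ$ (Donsker–Varadhan). If $t$ is increasing and $t_\#q=\gamma_1$, then $t_\lambda=(1-\lambda)\mathrm{id}+\lambda t$ satisfies $\mathrm{KL}((t_\lambda)_\#q\|\gamma_1)\le(1-\lambda)\mathrm{KL}(q\|\gamma_1)$ for $\lambda\in[0,1]$ (McCann, 1997).

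**Steps and layers.** An *exact step* along $a$ uses the increasing map $t$ that sends $\nu_a$ to $\gamma_1$. A *damped step* uses $t_\lambda$. A *standardising step* uses the increasing affine map that gives $\nu_a$ mean zero and variance one. Whitening consists of $d$ standardising steps along principal axes. A *layer* is either of the following.

- A *rotation layer* optionally whitens, then takes exact steps along an orthonormal frame. The frame is arbitrary and may depend on the input and on all other layers.
- An *ICA layer* whitens, applies an invertible matrix and Gaussianises every coordinate. The matrix achieves at least half of the largest loss decrease available after whitening.

Orthogonal maps preserve $\gamma$ and the distances to it that we use. We therefore drop the final rotation of each layer and write the layer as a composition of ridge maps.

## 4 Method: Why Gaussianisation Cannot Amplify Its Gains

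We isolate a property shared by the usual updates (§4.1), show that it prevents amplification (§4.2), and construct hard inputs (§4.3). Table 1 translates each procedure into the effective length $m$ used in Theorem 1.

*Table 1. Procedures covered, all with a Gaussian target and population marginals.*

| Procedure | Directions | Effective length $m$ |
|---|---|---|
| $n$ exact steps | arbitrary | $n$ |
| $L$ rotation layers without whitening | arbitrary frames | $dL$ |
| $L$ sweeps with step sizes at least $\lambda$ | arbitrary frames | $4dL/\lambda$ |
| $L$ layers of either kind | frames or ICA | $24d^2L$ |

### 4.1 Efficient steps

**Definition 1 (Size and efficiency).** The *size* of a ridge map is $h(T)=H(t^{-1}_\#\gamma_1,\gamma_1)$. For $\tau\in(0,1]$, the map is *$\tau$-efficient* at $\nu$ if
$$\mathcal L(\nu)-\mathcal L(T_\#\nu)\ge\tau\,h(T)^2 .$$

**Proposition 1 (The usual steps are efficient).** Exact and standardising steps are $1$-efficient. A damped step with step size $\lambda\in(0,1]$ is $\lambda/4$-efficient.

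### 4.2 The no-amplification theorem

**Definition 2 (Regularity and visibility).** Let $R,K\ge1$. An input $\mu=f\gamma$ is *$(R,K)$-regular* if $f$ is positive and $C^2$, $f(x)=1$ for $|x|\ge R$, and $|\nabla f|,\|\nabla^2f\|\le K$. Set
$$b=\frac1{\varphi(R+2)},\qquad \eta=\sup_{\dim E\le2}\|f_E-1\|_\infty,\qquad \chi=\sup_a\|f_a-1\|_{L^2(\gamma_1)}\le\eta .$$

For ridge maps $T_1,\dots,T_k$, let $\mu_k=(T_k\circ\dots\circ T_1)_\#\mu$ and $V_k=T_1^{-1}\circ\dots\circ T_k^{-1}$. The learned model is $(V_k)_\#\gamma$.

**Theorem 1 (No amplification).** Let $\mu$ be $(R,K)$-regular. Apply either $n$ successive $\tau$-efficient steps, with $m=n/\tau$, or $L$ layers comprising $n$ ridge maps, with $m=24d^2L$. Suppose that
$$1600\,K^2b^5m^3\eta\le1. \tag{1}$$
Then:

(i) **Linear gain.** $\mathcal L(\mu)-\mathcal L(\mu_n)\le64m\chi^2$.

(ii) **The model stays near Gaussian.** $\mathrm{TV}((V_n)_\#\gamma,\gamma)\le8m\chi$.

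(iii) **The structure stays in place.** $|\int f\,d\mu_n-\int f\,d\mu|\le1/200$.

*Proof sketch.* By Fact 3, the loss removed is at most $\mathbb E f(V_k(Z))-1$. A step raises this quantity by about its size times the visibility of $f\circ V_{k-1}$ in its direction. Let $\Lambda$ be the total size so far. Monotonicity gives a first-order expansion of $f\circ V_{k-1}$ with uniform error of order $\Lambda^{3/2}$. Each first-order term involves one earlier direction, so its projection on a new direction depends only on a planar marginal of $f$. Visibility thus stays of order $\chi$. Efficiency turns the resulting bound on the gain into a bound on $\Lambda$, which closes an induction. See §§A.1–A.3. ∎

**Remark 1 (The role of the hypotheses).** Smoothness is required only of the input, and no bound is imposed on the derivatives of the layers. The ball is used because small Hellinger size does not bound displacement in the far tails.

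**Corollary 1 (The first step controls the run).** Let $\mu\neq\gamma$ be $(R,K)$-regular and $\delta_*=\sup_a\mathrm{KL}(\mu_a\|\gamma_1)$. If $n\le\delta_*^{-1/18}/(12Kb^2)$, then any $n$ exact steps remove at most $192\,n\delta_*$ of the loss.

### 4.3 From invisible inputs to exponential depth

Let $d\ge20$. Define a cutoff $\zeta$ by convolving $\mathbf 1_{[-4d,4d]}$ with $d$ copies of the uniform density on $[-2,2]$. Then $0\le\zeta\le1$, $\zeta=1$ on $[-2d,2d]$, and $\zeta=0$ outside $(-6d,6d)$.

**Definition 3 (Ripple inputs).** Fix $0<A\le\frac12$, $\omega\ge1$ and $J\le d$. Take $w_1,\dots,w_J\in\{0,1\}^d$ such that the sum modulo two of any nonempty subfamily has at least $D\ge5$ ones. Put
$$Q_j(x)=\sum_iw_{ji}x_i^2,\qquad v_j(x)=A\,\zeta(|x|^2)\sin(x_j)\cos(\omega Q_j(x)),\qquad f=\prod_{j=1}^J(1+v_j).$$

**Proposition 2 (Large loss, small visibility).** The measure $\mu=f\gamma$ is a probability law. It is regular with $R=\sqrt{6d}$ and $K=\max\{1,\,400(3/2)^JJ^2A\omega^2d\}$. Moreover,
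$$\|\nabla^2\log f\|\le900JA\omega^2d,\qquad \mathcal L(\mu)\ge\frac{JA^2}{30},$$
$$\eta\le\big((1+2dA)^J-1\big)\big(\omega^{2-D/2}+(J/\omega)^d\big).$$

**Theorem 2 (Exponential depth for all rotations).** There is an absolute constant $c>0$ such that the following hold for every $d\ge20$. In each part one input works for every sequence of $L$ layers.

(i) **Well-conditioned inputs.** For $0<\varepsilon\le c/d^2$ there is an input with Lebesgue density $e^{-U}$, where $\frac23I\preceq\nabla^2U\preceq\frac43I$, whose loss remains at least $\varepsilon$ whenever
$$L\le\big(c/(d^2\varepsilon)\big)^{d/24}.$$

(ii) **Wasserstein error.** For $0<\varepsilon\le c/\sqrt d$ there is an input with $\frac12\le f\le\frac32$ whose $W_1$ distance to $\gamma$ remains above $\varepsilon$ whenever
$$L\le\big(c/(\varepsilon\sqrt d)\big)^{d/6-2}.$$
Its loss is at least $1/120$, and these layers remove at most $e^{-d}$.

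(iii) **Constant loss per dimension.** There is an input with loss at least $d/2400$ and $\|\nabla^2\log f\|\le45d^6$ from which $L\le(cd)^{d/20}$ layers remove at most $e^{-d}$.

The same statements hold for $n$ steps that are $\tau$-efficient, with $n/\tau$ in place of $L$.

*Proof sketch.* In (1), $b$ is at most $C^d$ while $\eta$ decays like $\omega^{-D/2}$. Parts (i) and (ii) use one factor with $Q_1=|x|^2$. Part (iii) takes the $w_j$ from a binary code of constant rate and relative distance. See §A.4. ∎

### 4.4 An upper bound of the same exponential order

**Proposition 3 (Random rotations).** Apply rotation layers with independent Haar frames and no whitening. Let $N\ge1$ be the first layer after which the $W_1$ distance to $\gamma$ is at most $\varepsilon$. Then
$$\mathbb EN\le1+\mathcal L(\mu)\,(C\sqrt d/\varepsilon)^{d+8}.$$

Combine this with Theorem 2(ii). For $d\ge20$ and $\varepsilon\le c/d$, the worst-case depth over inputs of loss at most one is $\varepsilon^{-\Theta(d)}$. This holds both for the best rotations and, in expectation, for random ones.

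### 4.5 Consequences

**Coupling layers.** The inputs in parts (i) and (ii) have $f=1+v_1$ with $v_1$ odd in $x_1$. Hence $(x_2,\dots,x_d)$ is exactly standard Gaussian. Gaussianising $x_1$ conditionally on those coordinates sends $\mu$ to $\gamma$. One nonlinear coupling layer thus solves an input that needs exponentially many Gaussianisation layers.

**Entropy estimation.** Per-layer decreases are often summed to estimate the loss, entropy or total correlation (Laparra et al., 2011; Rodríguez et al., 2026). Over the depth range of part (iii), that sum is at most $e^{-d}$ while the loss is at least $d/2400$. The resulting entropy estimate is too large by $\Omega(d)$ nats, with no sampling error involved.

## 5 Conclusion and Future Work

Iterative Gaussianisation suffers from the curse of dimensionality under every rotation rule. When all projections of a regular input are nearly Gaussian, loss-reducing layers deform it too little to expose the remaining structure. This persists for exponentially many layers, even on well-conditioned log-concave inputs.

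### 5.1 Limitations and open problems

*Table 2. Status of the results.*

| Result | Status |
|---|---|
| Theorem 1, Corollary 1 | Non-asymptotic, with explicit constants |
| Theorem 2 | Non-asymptotic; $c$ is very small and not optimised |
| Wasserstein depth | Determined up to the constant in the exponent |
| KL depth | Lower bounds only |

**The exact exponent.** As $\varepsilon\to0$, the Wasserstein exponent lies between $d/6-2$ and $d+8$. We do not know whether look-ahead lowers it.

**Eventual convergence.** Our bounds concern finite depth. They do not decide whether random or greedy rotations eventually drive the KL loss to zero.

**Other layers.** Jointly trained layers, and arbitrary non-orthogonal maps chosen without regard to the current loss, need not be efficient. They fall outside Theorem 1.

## Appendix A: Full Proof Development

In §§A.1–A.3 the input is $(R,K)$-regular, so $b>200$. We write
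$$h_j=h(T_j),\qquad \Lambda_k=\sum_{j\le k}h_j,\qquad G_k=\mathcal L(\mu)-\mathcal L(\mu_k),$$
and $S_j(x)=T_j^{-1}(x)=x+s_j(a_j\cdot x)\,a_j$.

### A.1 Stage 1: A single step

**Proof of Proposition 1.** Let $q=\nu_a$ and $\delta=\mathrm{KL}(q\|\gamma_1)$. An exact step removes $\delta$ by Fact 1, and $h^2=H(q,\gamma_1)^2\le\delta$.

For a standardising step, $g=t^{-1}_\#\gamma_1$ is the Gaussian with the mean and variance of $q$. The decrease is $\delta-\mathrm{KL}(q\|g)=\int\log(dg/d\gamma_1)\,dq$. The integrand is quadratic, so this equals $\mathrm{KL}(g\|\gamma_1)\ge h^2$.

A damped step removes at least $\lambda\delta$ by Fact 3. By the triangle inequality and invariance, its size is at most $H(\gamma_1,(t_\lambda)_\#q)+H(q,\gamma_1)\le2\sqrt\delta$. ∎

**Lemma A.1 (Size controls displacement).** Let $p=\mathrm{id}+s$ be an increasing homeomorphism of $\mathbb R$ with $h:=H(p_\#\gamma_1,\gamma_1)\le\Lambda\le1/(2b)$. For $z,z'\in[-R-1,R+1]$ with $|z-z'|\le b\Lambda$,
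$$|s(z)|\le bh,\qquad |s(z)-s(z')|\le\tfrac12b^{5/2}h\sqrt\Lambda .$$

*Proof.* Put
$$\Delta(z)=\Phi(p(z))-\Phi(z)=\int_0^{s(z)}\varphi(z+u)\,du.$$
The law $p_\#\gamma_1$ gives $(-\infty,p(z)]$ mass $\Phi(z)$, so $|\Delta(z)|\le h<1/b$. Since $\varphi\ge1/b$ on $[-R-2,R+2]$, this forces $|s(z)|<1$, and then $|s(z)|\le bh$.

Let $I$ be the interval between $z$ and $z'$. The law $p_\#\gamma_1$ gives $p(I)$ mass $\gamma_1(I)$. By Fact 2, $|\sqrt{\gamma_1(p(I))}-\sqrt{\gamma_1(I)}|\le h$, so
$$|\Delta(z)-\Delta(z')|=|\gamma_1(p(I))-\gamma_1(I)|\le2h\sqrt{|z-z'|}+h^2 .$$
On the other hand,
$$\Delta(z)-\Delta(z')=\int_{s(z')}^{s(z)}\varphi(z+u)\,du+\int_0^{s(z')}\big(\varphi(z+u)-\varphi(z'+u)\big)\,du .$$
The first integral has modulus at least $|s(z)-s(z')|/b$. The second has modulus at most $bh|z-z'|/4$, because $|\varphi'|\le\frac14$. Therefore
$$|s(z)-s(z')|\le2bh\sqrt{b\Lambda}+bh\Lambda+\tfrac14b^3h\Lambda .$$
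The claim follows from $\sqrt\Lambda\le b^{-1/2}$ and $b>200$. ∎

### A.2 Stage 2: A composition of steps

**Lemma A.2 (Transport preserves invisibility).** If $\Lambda:=\Lambda_k\le1/(2b)$, then $\|f\circ V_k-f\|_\infty\le Kb\Lambda$. Moreover, for every unit vector $a$,
$$\|(f\circ V_k)_a-f_a\|_\infty\le2b\sqrt{K\eta}\,\Lambda+Kb^{5/2}\Lambda^{3/2}. \tag{2}$$

*Proof.* First let $|x|\le R+\frac12$. Set $x^{(k)}=x$ and $x^{(j-1)}=S_j(x^{(j)})$, so that $x^{(0)}=V_k(x)$. By Lemma A.1 and downward induction,
$$|x^{(j)}-x|\le b(h_{j+1}+\dots+h_k)\le b\Lambda\le\tfrac12.$$
We have $V_k(x)-x=\sum_js_j(a_j\cdot x^{(j)})a_j$. By the same lemma, replacing every $x^{(j)}$ by $x$ changes this sum by at most $\frac12b^{5/2}\Lambda^{3/2}$. The second-order Taylor remainder of $f$ is at most $\frac12K(b\Lambda)^2$. Hence $|f(V_k(x))-f(x)|\le Kb\Lambda$ and
$$\Big|f(V_k(x))-f(x)-\sum_js_j(a_j\cdot x)\,\partial_{a_j}f(x)\Big|\le Kb^{5/2}\Lambda^{3/2}. \tag{3}$$

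Next, for $|y|\le R$, the continuous map $x\mapsto y+x-V_k(x)$ sends the closed ball of radius $R+\frac12$ into itself. By Brouwer's theorem, $y$ has a $V_k$-preimage in that ball. Since $V_k$ is injective, $|x|>R+\frac12$ implies $|V_k(x)|>R$. For such $x$ we have $f(V_k(x))=f(x)=1$ and $\nabla f(x)=0$. Both estimates therefore hold on all of $\mathbb R^d$.

Fix $j$ and let $E=\mathrm{span}(a,a_j)$. Averaging the $j$-th summand of (3) over $E^\perp$ gives $s_j(a_j\cdot x)\,\partial_{a_j}f_E(x)$. This vanishes when $|P_Ex|>R$. Otherwise $|s_j(a_j\cdot x)|\le bh_j$.

Since $|f_E-1|\le\eta$ and $\|\nabla^2f_E\|\le K$, Taylor's formula gives $|\partial_{a_j}f_E|\le2\eta/u+Ku/2$ for all $u>0$. Thus $|\partial_{a_j}f_E|\le2\sqrt{K\eta}$. Average further over $E\cap a^\perp$ and sum over $j$ to obtain (2). ∎

### A.3 Stage 3: Closing the induction

**Lemma A.3 (Self-improving bound).** Let $m$ satisfy (1), let $\tau\in(0,1]$, and let $1\le k\le\tau m$. Suppose that ridge maps $T_1,\dots,T_k$ satisfy
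$$\Lambda_{k-1}\le8m\chi,\qquad G_k\ge\tau\sum_{j\le k}h_j^2 .$$
Then $\Lambda_k\le8k\chi/\tau$ and $G_k\le64k\chi^2/\tau$.

No prior bound on the last size $h_k$ is assumed.

*Proof.* Let $\Pi_j=\int f\circ V_j\,d\gamma-1$, so $\Pi_0=0$. By invariance of KL and Fact 3 with $u=\log f$,
$$\mathcal L(\mu_k)=\mathrm{KL}(\mu\|(V_k)_\#\gamma)\ge\mathcal L(\mu)-\log(1+\Pi_k).$$
Hence $G_k\le\Pi_k$.

By (1), $8m\chi\le1/(2b)$. So for every $j\le k$, Lemma A.2 applies to $V_{j-1}$ and gives
$$\|(f\circ V_{j-1})_{a_j}-f_{a_j}\|_\infty\le\chi\big(16bm\sqrt{K\eta}+23Kb^{5/2}m^{3/2}\sqrt\eta\big)\le39\chi\sqrt{K^2b^5m^3\eta}\le\chi .$$

The law $(S_j)_\#\gamma$ has a density $r_j(a_j\cdot x)$ with respect to $\gamma$, where $\|\sqrt{r_j}-1\|_{L^2(\gamma_1)}=h_j$. Since $V_j=V_{j-1}\circ S_j$,
$$\Pi_j-\Pi_{j-1}=\int\big((f\circ V_{j-1})_{a_j}-1\big)(r_j-1)\,d\gamma_1 .$$
Replacing $(f\circ V_{j-1})_{a_j}$ by $f_{a_j}$ costs at most $\chi\|r_j-1\|_1\le2\chi h_j$. The identity $r_j-1=2(\sqrt{r_j}-1)+(\sqrt{r_j}-1)^2$ bounds what remains by $2\chi h_j+\eta h_j^2$.

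Condition (1) and $m\ge1/\tau$ give $\eta\le\tau/2$. Summing over $j$,
$$G_k\le4\chi\Lambda_k+\eta\sum_{j\le k}h_j^2\le4\chi\Lambda_k+\tfrac12G_k .$$
Thus $G_k\le8\chi\Lambda_k$. By Cauchy–Schwarz, $\Lambda_k^2\le kG_k/\tau\le8k\chi\Lambda_k/\tau$. Both claims follow. ∎

**Proof of Theorem 1.** It suffices to prove (i) and $\Lambda_n\le8m\chi$. Indeed, the laws $(V_j)_\#\gamma$ and $(V_{j-1})_\#\gamma$ are at total variation distance $\mathrm{TV}((S_j)_\#\gamma,\gamma)\le h_j$, which gives (ii). Also $\int f\,d\mu=\int f\circ V_n\,d\mu_n$, so Lemma A.2 bounds the difference in (iii) by $8Kbm\eta\le1/200$.

*Efficient steps.* Apply Lemma A.3 successively for $k=1,\dots,n$.

*Layers.* We first decompose an ICA layer. Let $\nu$ be the law after whitening and put $\delta=\sup_a\mathrm{KL}(\nu_a\|\gamma_1)$. Positive rescaling of rows does not change the layer, so we may assume that its matrix $M$ has unit rows $e_1,\dots,e_d$. Write $M=OP$ with $O$ orthogonal and $P$ positive definite. The eigenvalues of $P$ satisfy $\sum_i\lambda_i^2=d$.

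Up to the final rotation, the rest of the layer consists of $d$ linear ridge maps forming $P$, followed by $d$ exact steps along the rows of $O$. The squared sizes of the linear maps sum to at most
$$\sum_i\mathrm{KL}\big(\mathcal N(0,\lambda_i^2)\,\|\,\gamma_1\big)=-\log\det P .$$
Because $\nu$ is whitened, these maps raise the loss by exactly $-\log\det P$. The exact steps then remove $\sum_i\mathrm{KL}(\nu_{e_i}\|\gamma_1)\le d\delta$, which also bounds the sum of their squared sizes.

An orthogonal matrix can have any prescribed first row, so the best available decrease is at least $\delta$. The net decrease is therefore at least $\delta/2$, and in particular $-\log\det P\le d\delta$. These $2d$ maps thus have total squared size at most $2d\delta$, which is at most $4d$ times their net decrease.

Now put $\tau=1/(4d)$. Since $n\le3dL$, we have $n/\tau\le m/2$. We show that at the end of each layer
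$$G_k\ge\tau\sum_{j\le k}h_j^2,\qquad \Lambda_k\le4m\chi. \tag{4}$$
This holds at $k=0$. By Lemma A.3 it is preserved by every $1$-efficient step, hence by rotation layers and by whitening.

In an ICA layer, append a trial exact step in any direction directly after whitening. Lemma A.3 bounds the total gain of that trial run by $32m\chi^2$. The gain before the trial step is nonnegative, so $\delta\le32m\chi^2$. By Cauchy–Schwarz, the $2d$ maps actually used have total size at most
$$2d\sqrt\delta\le2d\sqrt{32m}\,\chi\le4m\chi,$$
since $m\ge8d^2$. So $\Lambda\le8m\chi$ throughout the layer, and the first inequality of (4) holds at its end. Lemma A.3 restores the second. At the last index the same lemma gives (i). ∎

**Proof of Corollary 1.** Fix a plane $E$. Let $\Delta=(f_E-1)\varphi_2$ on $E$, where $\varphi_2$ is the standard planar Gaussian density. Since $|f-1|\le KR$, the function $\Delta$ is $KR$-Lipschitz.

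Each value of the Fourier transform of $\Delta$ is a difference of characteristic functions of some $\mu_a$ and $\gamma_1$. By Pinsker's inequality it has modulus at most $\sqrt{2\delta_*}$. Convolving with $\mathcal N(0,\rho^2I_2)$ and applying Fourier inversion gives
$$\|\Delta\|_\infty\le2KR\rho+\sqrt{\delta_*}/\rho^2.$$

Take $\rho=\delta_*^{1/6}$. As $f_E=1$ outside the disc of radius $R$,
$$\eta\le6\pi KRe^{R^2/2}\delta_*^{1/6}\le Kb\,\delta_*^{1/6}.$$
The bound on $n$ now implies (1) with $m=n$, and in particular $\eta\le\frac12$. The elementary inequality
$$(1+v)\log(1+v)\ge v+v^2/3\qquad(|v|\le\tfrac12) \tag{5}$$
gives $\chi^2\le3\delta_*$. Apply Theorem 1(i). ∎

### A.4 The hard inputs

**Proof of Proposition 2.**

*Derivatives.* The cutoff $\zeta$ is $C^2$ with $|\zeta'|,|\zeta''|\le1$. Put $\beta=5\omega\sqrt d$. On $|x|^2\le6d$, each of $\zeta(|x|^2)$, $\sin x_j$ and $\cos(\omega Q_j)$ is bounded by $1$, has gradient at most $\beta$, and has Hessian at most $\beta^2$. So everywhere
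$$|\nabla v_j|\le3A\beta,\qquad\|\nabla^2v_j\|\le9A\beta^2. \tag{6}$$
Since $\frac12\le1+v_j\le\frac32$, the product rule gives the stated $K$. Also
$$\|\nabla^2\log(1+v_j)\|\le18A\beta^2+36A^2\beta^2\le900A\omega^2d.$$

*Normalisation and loss.* Changing the sign of $x_j$ negates $v_j$ and fixes every other $v_i$. Averaging over signs gives $\int f\,d\gamma=1$. With (5) it also gives
$$\mathcal L(\mu)=\sum_j\int(1+v_j)\log(1+v_j)\,d\gamma\ge\tfrac13\sum_j\int v_j^2\,d\gamma .$$
For real $\lambda$ and $\ell$, a Gaussian integral yields
$$\big|\mathbb E\,e^{i(\lambda Z_1^2+\ell Z_1)}\big|\le(1+4\lambda^2)^{-1/4}. \tag{7}$$
Writing $\cos^2u=\frac12+\frac12\cos2u$ and applying (7) in at least five coordinates,
$$\mathbb E\big[\sin^2(Z_j)\cos^2(\omega Q_j(Z))\big]\ge\tfrac14(1-e^{-2})-\tfrac12\,17^{-5/4}>\tfrac15 .$$
By Chebyshev's inequality, $\mathbb P(|Z|^2>2d)\le2/d\le\frac1{10}$. Therefore
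$$\int v_j^2\,d\gamma\ge A^2/10, \tag{8}$$
which proves the bound on the loss.

*Visibility.* We have $\zeta(u)=\int e^{i\xi u}\kappa(\xi)\,d\xi$, where
$$\kappa(\xi)=\frac{\sin4d\xi}{\pi\xi}\Big(\frac{\sin2\xi}{2\xi}\Big)^d,\qquad\int|\kappa|\le2d,\qquad\int_{|\xi|>u}|\kappa|\le(2u)^{-d}.$$
Expand $f-1=\sum_{I\ne\emptyset}\prod_{j\in I}v_j$ and fix $I\subseteq\{1,\dots,J\}$. The product of sines and cosines is a combination of functions $e^{i(\omega Q(x)+\ell\cdot x)}$, with $Q=\sum_{j\in I}\pm Q_j$ and coefficients of total modulus one. Each such $Q$ is diagonal and has at least $D$ odd integer coefficients.

Represent the $|I|$ cutoff factors by integrals over variables $\xi_j$. Suppose first that all $|\xi_j|\le\omega/(2J)$. Then the form $\omega Q(x)+(\sum_j\xi_j)|x|^2$ has at least $D$ eigenvalues of modulus at least $\omega/2$. By Cauchy interlacing, its restriction to $E^\perp$ loses at most two such eigenvalues of each sign when $\dim E\le2$. Fixing $P_Ex$ adds only real linear and constant terms to the phase. Diagonalising the restricted form and using (7) bounds the average over $E^\perp$ by $\omega^{-(D-4)/2}$.

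The remaining values of $(\xi_j)$ have $|\kappa|^{\otimes|I|}$-mass at most $|I|(2d)^{|I|-1}(J/\omega)^d$, and there the exponential has modulus one. So $I$ contributes at most $(2dA)^{|I|}\big(\omega^{2-D/2}+(J/\omega)^d\big)$. Sum over $I$. ∎

**Proof of Theorem 2.** Here $e^{3d}\le b\le C^d$. Factors $C^d$, including the ratio $m/L=24d^2$, are absorbed by decreasing $c$. In part (ii) this uses $d/6-2\ge d/15$. Whenever (1) holds, the loss removed is at most $64(m\eta)^2\le e^{-d}$.

*(i)* Take $J=1$, $w_1=(1,\dots,1)$, $D=d$ and $A=1/(2700\,\omega^2d)$. Choose $\omega$ so that $A^2/60=\varepsilon$. Then $\omega$ is an absolute constant times $(d^2\varepsilon)^{-1/4}$, and $\omega\ge1$ for small $c$.

Proposition 2 gives $\|\nabla^2\log f\|\le\frac13$, $K=1$, $\mathcal L(\mu)\ge2\varepsilon$ and
$$\eta\le4dA\,\omega^{2-d/2}\le\omega^{-d/2}.$$
So (1) holds for $m\le C^{-d}\omega^{d/6}$. For $C$ large enough, the loss removed is then at most
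$$64m\eta^2\le1024\,d^2C^{-d}A^2\omega^{4-5d/6}\le\varepsilon .$$

*(ii)* Take the same $J$, $w_1$ and $D$, with $A=\frac12$ and $\omega=1/(400\varepsilon\sqrt d)\ge1$. Then $\mathcal L(\mu)\ge1/120$, $K=300\omega^2d$ and $\eta\le2d\,\omega^{2-d/2}$. So (1) holds for $m\le C^{-d}\omega^{d/6-2}$. By Theorem 1(iii) and (8),
$$\int f\,d\mu_n-\int f\,d\gamma\ge\int v_1^2\,d\gamma-\frac1{200}\ge\frac1{50}.$$
By (6), $f$ is $7.5\,\omega\sqrt d$-Lipschitz. Hence $W_1(\mu_n,\gamma)\ge1/(375\,\omega\sqrt d)>\varepsilon$.

*(iii)* Take $J=\lfloor d/10\rfloor$, $D=\lceil d/4\rceil$, $A=\frac12$ and $\omega=d^2$. Suitable $w_j$ exist by the Gilbert–Varshamov argument. For independent uniform $w_j$, a given nonempty sum has fewer than $d/4$ ones with probability at most $e^{-d/8}$, and $2^Je^{-d/8}<1$.

Proposition 2 gives $\mathcal L(\mu)\ge J/120\ge d/2400$, $\|\nabla^2\log f\|\le45d^6$, $K\le C^d$ and
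$$\eta\le(1+d)^{d/10}\big(d^{4-d/4}+d^{-d}\big)\le C^dd^{-3d/20}.$$
So (1) holds for $m\le C^{-d}d^{d/20}$. ∎

### A.5 The upper bound

**Proof of Proposition 3.** After any layer the current law $\nu$ has second moment $d$, so $W_1(\nu,\gamma)\le2\sqrt d$. Suppose that $W_1(\nu,\gamma)>\varepsilon$, and put $\rho=\varepsilon/(4\sqrt d)<1$. Let $\bar\delta$ be the average of $\mathrm{KL}(\nu_a\|\gamma_1)$ over the unit sphere.

Let $p$ and $g$ be the densities of $\nu$ and $\gamma$ after convolution with $\mathcal N(0,\rho^2I)$, and let $\theta=\int(g-p)_+$. Smoothing moves each law by at most $\rho\sqrt d$ in $W_1$. Both smoothed laws have second moment at most $2d$. By Cauchy–Schwarz,
$$\varepsilon/2\le\int|x|\,|p-g|\le\sqrt{8d\,\theta},$$
so $\theta\ge\rho^2/2$. Since $(g-p)_+\le\sqrt{g\,|p-g|}$, Hölder's inequality gives
$$\theta\le\Big(\int g^{2/3}\Big)^{3/4}\Big(\int(p-g)^2\Big)^{1/4}\le C^d\Big(\int(p-g)^2\Big)^{1/4}.$$

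Pinsker's inequality gives $|\hat\nu(ua)-\hat\gamma(ua)|^2\le2\,\mathrm{KL}(\nu_a\|\gamma_1)$ for all real $u$. Plancherel's theorem in polar coordinates then yields
$$\int(p-g)^2\le2\bar\delta\,(4\pi\rho^2)^{-d/2}.$$
Combining these bounds, $\bar\delta\ge(c\varepsilon/\sqrt d)^{d+8}$.

By Fact 1, the next Haar layer removes $d\bar\delta$ in conditional expectation. This applies after each layer $L$ with $1\le L<N$. The total removed is at most $\mathcal L(\mu)$, so $(c\varepsilon/\sqrt d)^{d+8}\,\mathbb E[N-1]\le\mathcal L(\mu)$. ∎
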